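# Half a Derivative: The Limits of Rehearsal Learning via Gaussian Conditional Mean Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The *avoiding undesired future* (AUF) problem asks for an action that makes an outcome likely to fall in a desired polytope. Du et al. (2026) estimate a smoothed version of this probability by Gaussian conditional mean embeddings, at a dimension-free rate. However, their analysis gives no rate for the probability itself. We study that rate for fixed Gaussian kernels, a well-specified embedding, a bounded outcome density and a bounded polytope. Covariates have overlap on a cube, and decisions lie in an interior box.

We first characterize the possible AUF probabilities, up to scaling and an additive constant. Their sharp modulus of continuity is $\sqrt{t/\log(1/t)}$, and they can be nowhere differentiable although the embedding is analytic. With $d$ context and action coordinates and no further confounder, the minimax sample size for regret $\epsilon$ is $\Theta(\epsilon^{-(2d+1)}\log^{1-d}(1/\epsilon))$. With $d_u\ge1$ observed confounders and an unknown, possibly rough action density, it is $\epsilon^{-2(d+d_u)+o(1)}$. A multilevel estimator attains both rates. In contrast, on one fixed model, the nested ridge estimator with fixed bandwidths and polynomially small regularization has uniform error $\Omega(1/\sqrt{\log N})$.

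## 1 Introduction

Rehearsal learning (Zhou, 2022; Qin et al., 2023) studies how to act when a predictor forecasts an undesired outcome. A lender, for example, sees an applicant's profile $x$ and sets an interest rate $a$. It wants repayment and profit $Y$ to land in a region $\mathcal S$. The chance of this event is the AUF probability $J(a;x)$, and it must be learned from observational records.

Du et al. (2026) approach this task without a parametric model. They replace the indicator of $\mathcal S$ by a Probit surrogate of sharpness $\eta$ and estimate its mean by nested kernel ridge regression (KRR). Their first theorem bounds the smoothing bias by $\tilde O(1/\eta)$ when the outcome density is bounded. Their second gives a dimension-free polynomial rate at each fixed $\eta$ when the conditional mean embedding (CME) is well specified.

The two theorems do not yield a rate for $J$, because the second deteriorates as $\eta$ grows. One might hope that a better surrogate would close this gap, since a well-specified Gaussian embedding can be learned at a nearly parametric rate (Li et al., 2022). We show that no surrogate, and no other method, gives a dimension-free rate. In the setting of Section 3.1, our contributions are as follows.

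1. We characterize the AUF probabilities that the two assumptions allow. They have half a derivative, with an exact logarithmic correction. Among tail bounds $\exp(-|y|^\alpha/2)$, only those lighter than Gaussian improve the exponent.
2. We determine the minimax sample complexity of decision-making, up to constants without confounders and up to $\epsilon^{o(1)}$ with them. The upper bound uses many smoothing levels at once.
3. We show that nested KRR, in the regime covered by its consistency theorem, needs exponentially many samples to estimate $J$ uniformly. Without confounders, every linear smoother of a single Probit surrogate with $\eta\ge1$ is polynomially suboptimal as an estimator.

## 2 Background

### 2.1 Alterations and the nested estimator

Let $X$ be the context, $U$ the pre-alteration confounders and $A$ the action, and write $H=(X,U,A)$. The desired region is $\mathcal S=\{y\in\mathbb R^{d_y}:\mathbf m_k^\top y\le b_k,\ k\le l\}$. As in Du et al. (2026, Proposition 1), we assume that adjustment for $U$ is valid, so that
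$$J(a;x)=\int\psi(x,u,a)\,P(du\mid x),\qquad \psi(h)=\mathbb P(Y\in\mathcal S\mid H=h).$$

The kernels $k_x,k_u,k_a,k_y$ have the form $\exp(-|v-v'|^2/2\sigma_v^2)$ with fixed bandwidths, and $k_h=k_xk_uk_a$. Their reproducing kernel Hilbert spaces (RKHSs) are denoted $\mathcal H_x$, $\mathcal H_u$, and so on. We write $\mathcal H^+$ for the RKHS of $1+k$, which adds an intercept. A signed density $\nu$ has embedding $\mu_\nu=\int k_y(y,\cdot)\nu(y)\,dy$, and the CME $\mu_{Y|h}$ is the embedding of $p(\cdot\mid h)$.

Du et al. use the surrogate $w_\eta(y)=\prod_k\Phi(\eta(b_k-\mathbf m_k^\top y))$. They fit $\hat\psi$ to $w_\eta(Y_i)$ by KRR with parameter $\lambda_h$ and set
$$\hat J_\eta(a;x)=\sum_i\big[(\mathbf K_{xx}+N\lambda_x\mathbf I)^{-1}\mathbf k_x(x)\big]_i\,\hat\psi(x,U_i,a).$$
When $U$ is absent, $\hat J_\eta=\hat\psi$.

### 2.2 Polynomial approximation

For $f$ on a cube $[-1,1]^k$, let $E_m(f)$ be its uniform distance from the polynomials of total degree at most $m$. Define
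$$\varepsilon_m=\frac1{\sqrt{m\log(em)}},\qquad \omega(t)=\sqrt{\frac{t}{\log(e/t)}},\qquad \|f\|_*=\|f\|_\infty+\sup_{m\ge1}\frac{E_m(f)}{\varepsilon_m}.$$
Then $\omega(1/m)=\varepsilon_m$, and
$$\varepsilon_{2m}\le\varepsilon_m/\sqrt2,\qquad \varepsilon_{km}\ge\varepsilon_k\varepsilon_m,\qquad \varepsilon_{2^j}\le2^{k/2}\sqrt{1+k}\;\varepsilon_{2^{j+k}}.\tag{1}$$

We use two classical results (Timan, 1963).

- **Jackson's theorem.** $E_m(f)\le C\sup_{|z-z'|_\infty\le1/m}|f(z)-f(z')|$. Also $E_m(f)\le C_rm^{-r}\max_{|\mathbf i|=r}\|\partial^{\mathbf i}f\|_\infty$ for $m\ge r$.
- **Bernstein's polynomial inequality.** A polynomial $\Pi$ of degree at most $m$ satisfies $|\partial_i\Pi(z)|\le m\|\Pi\|_\infty(1-z_i^2)^{-1/2}$. Applying this twice on nested cubes bounds its second derivatives on $[-\frac34,\frac34]^k$ by $Cm^2\|\Pi\|_\infty$.

## 3 Our approach

We first fix the model class and characterize its AUF probabilities. We then construct the estimator and give the sample complexity bounds. All proofs are in Appendix C.

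### 3.1 Formulation of the problem

Let $d=d_x+d_a$ and $D=d+d_u$, where $d_a\ge1$ and $d_x,d_u\ge0$. We observe $N$ independent copies of $(H,Y)$, with $H\in\Omega=[-1,1]^D$. Queried contexts and feasible actions range over $\Omega_0=[-\frac12,\frac12]^d$.

The polytope $\mathcal S$ is bounded and has nonempty interior. After a rigid motion, $\mathcal S\subset\{y_1\ge0\}$ and the origin lies in the relative interior of a facet. Let $\gamma$ be the standard Gaussian density and let $s_0=\int_{\mathcal S}\gamma$.

Write $Tg(h)=\mathbb E[g(Y)\mid H=h]$ and $T'g(x)=\mathbb E[g(U)\mid X=x]$, using fixed versions of the conditional laws.

**Definition 1 (Model classes).** The class $\mathcal P$ consists of the models with:

1. *Overlap.* The density of $H$ lies in $[\rho,1/\rho]$.
2. *Bounded density.* $p(y\mid h)\le M$ for all $y$ and $h$.
3. *Well-specified embeddings.* The operators $T:\mathcal H_y\to\mathcal H_h^+$ and $T':\mathcal H_u\to\mathcal H_x^+$ have norm at most $B$.

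We also consider two subclasses, in both of which $(X,U)$ is uniform.

- In $\mathcal P_{\rm G}$, the outcomes have Gaussian tails: $\gamma/2\le p(\cdot\mid h)\le2\gamma$.
- In $\mathcal P_{\rm src}$, the *source condition* holds with no intercept:
$$\mu_{Y|h}=\int k_h(h,h')G(h')\,dP_H(h'),\qquad \|G\|_{L^2(P_H;\mathcal H_y)}\le B.$$

The source condition says that $T$ maps into $\mathcal H_h$ and that $C_{YH}C_{HH}^{-3/2}$ is Hilbert–Schmidt, where $C_{YH}$ and $C_{HH}$ are the covariance operators. This is the hypothesis of Grünewälder et al. (2012, Lemma 2.1), on which the inner stage of Du et al. relies. Our upper bounds hold on all of $\mathcal P$. Our lower bounds hold on each subclass.

We fix $\rho\le2^{-D-1}$, $M\ge1$ and a sufficiently large $B$. Constants $c,C>0$ may depend on these, on the dimensions, on $\mathcal S$ and on the bandwidths.

### 3.2 Regularity of the AUF probability

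**Theorem 1 (Characterization).**

(a) Every model in $\mathcal P$ satisfies $\|\psi\|_*\le C$ and $\|J\|_*\le C$. In particular,
$$|J(z)-J(z')|\le C\,\omega(|z-z'|_\infty)\qquad\text{for } z,z'\in\Omega_0.$$

(b) Conversely, if $\|f\|_*\le c$, then each of $\mathcal P_{\rm G}$ and $\mathcal P_{\rm src}$ contains a model with uniform $H$ and $\psi=s_0+f$.

By Jackson's theorem, part (b) applies to a small multiple of $\omega(|a_1|)$. The modulus in part (a) is therefore sharp.

The exponent comes from comparing two costs. Resolving the boundary of $\mathcal S$ to width $1/\eta$ costs $\exp(\Theta(\eta^2))$ in $\mathcal H_y$-norm. On a bounded covariate domain, the same budget buys polynomials of degree $m$ with $m\log m\asymp\eta^2$. So a probability mass $1/\eta\asymp\varepsilon_m$ can cross the boundary when the action moves by $1/m$.

The next result shows that Gaussian tails are the exact threshold for this behavior.

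**Theorem 2 (Tail threshold).** Let $\alpha>0$ and $\beta=\max\{\frac12,1-\frac1\alpha\}$. If a model in $\mathcal P$ satisfies $p(y\mid h)\le M\exp(-|y|^\alpha/2)$, then $J$ is $\beta$-Hölder on $\Omega_0$. If $M$ and $B$ are large enough in terms of $\alpha$, no larger exponent holds for all such models.

### 3.3 A multilevel surrogate

Let $\kappa(y)\propto\prod_i(\sin(y_i/4)/y_i)^4$ be a probability density, and let $\kappa_\eta(y)=\eta^{d_y}\kappa(\eta y)$. Define
$$v_m=\mathbb I_{\mathcal S}*\kappa_{\eta_m},\qquad \eta_m=\frac1{\sigma_y\sqrt{2d_y}\,\varepsilon_m},\qquad g_0=v_1,\qquad g_j=v_{2^j}-v_{2^{j-1}}.$$

For large $j$, the increment $g_j$ is concentrated near the boundary of $\mathcal S$. Its conditional mean may vary quickly with the action, but its variance is small. For small $j$ the reverse holds. We therefore average each increment over its own window.

**Algorithm 1 (Multilevel rehearsal learning).** The input is the data and a resolution $m=2^\ell$.

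1. Split each coordinate of $\Omega$ into intervals of length $\delta=1/m$. This gives cells $Q_x\times Q_u\times Q_a$.
2. Let $\bar g_j(Q_x,Q_u,Q_a)$ be the mean of $g_j(Y_i)$ in a cell. Let $\hat p(Q_u\mid Q_x)$ be the empirical conditional frequency. Empty averages are zero.
3. For $0\le j\le\ell$, set $Z_j(Q_x,Q_a)=\sum_{Q_u}\hat p(Q_u\mid Q_x)\,\bar g_j(Q_x,Q_u,Q_a)$.
4. Given $(x,a)\in\Omega_0$, average $Z_j$ over the cube of $(2r_j+1)^d$ cells centered at the cell of $(x,a)$, where $r_j=\lfloor2^{2(\ell-j)/3}\rfloor$.
5. Let $\hat J(a;x)$ be the sum of these averages over $j$, clipped to $[0,1]$. Output a feasible maximizer $\hat a(x)$.

### 3.4 Theoretical analysis

**Theorem 3 (Upper bound).** Let $m$ be a sufficiently large power of two and let $N\ge C(m^d/\varepsilon_m+m^D)\log m$. For every model in $\mathcal P$, Algorithm 1 satisfies $\sup_{\Omega_0}|\hat J-J|\le C\varepsilon_m$ with probability at least $1-m^{-2}$.

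The *regret* of a rule at $x$ is $\max_aJ(a;x)-J(\hat a(x);x)$, with the maximum taken over feasible actions. Let $N(\epsilon)$ be the least sample size at which some rule has regret at most $\epsilon$ with probability at least $3/4$, for every model in the class and every queried context.

**Theorem 4 (Minimax sample complexity).** The following hold for each of $\mathcal P$, $\mathcal P_{\rm G}$ and $\mathcal P_{\rm src}$, and all small $\epsilon$.

(a) If $d_u=0$, then
$$N(\epsilon)\asymp\epsilon^{-(2d+1)}\log^{1-d}(1/\epsilon).$$

(b) If $d_u\ge1$, then for every $\tau>0$,
$$c_\tau\,\epsilon^{-2D+\tau}\le N(\epsilon)\le C\epsilon^{-2D}\log^{1-D}(1/\epsilon).$$

The exponents do not depend on the outcome dimension or on the number of facets. We finally compare these rates with the existing estimator.

**Theorem 5 (Limits of single-level smoothing).** The following hold for each of $\mathcal P_{\rm G}$ and $\mathcal P_{\rm src}$.

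(a) The class contains one model with the following property. For each $b>0$ and all large $N$, every dataset, every $\eta>0$, every context and all $\lambda_x,\lambda_h\ge N^{-b}$ give
$$\max_{a\text{ feasible}}|\hat J_\eta(a;x)-J(a;x)|\ge \frac{c_b}{\sqrt{\log N}}.$$

(b) Let $d_u=0$ and $\eta\ge1$, and let $W_1,\dots,W_N$ be functions of $H_1,\dots,H_N$. Suppose $\sum_iW_iw_\eta(Y_i)$ estimates $J(0;0)$ with root mean square error at most $\epsilon$ throughout the class. For small $\epsilon$, this requires $N\ge c\,\epsilon^{-(2d+2)}\log^{-d}(1/\epsilon)$.

Part (a) covers the whole consistency regime of Du et al., which requires $N\lambda_x\to\infty$ and $N\lambda_h^3\to\infty$. Part (b) covers KRR with any kernel, bandwidth and regularization chosen without looking at the outcomes.

## 4 Examples

**A nowhere differentiable AUF probability.** The function $f(a)=\sum_{j\ge0}2^{-2j/3}\cos(2^ja)$ is $\frac23$-Hölder and nowhere differentiable (Hardy, 1916). By Theorem 1(b), $s_0+cf$ is the AUF probability of a model with bounded density that satisfies the source condition. In this model, every surrogate in $\mathcal H_y$ has an analytic objective, while the true objective has no gradient anywhere.

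**A single action.** Take one action coordinate, with no context and no confounder. Algorithm 1 reaches accuracy $\epsilon$ with $O(\epsilon^{-3})$ samples, which is optimal. A linear smoother of one Probit surrogate needs $\Omega(\epsilon^{-4}/\log(1/\epsilon))$ samples. Fixed-bandwidth KRR with polynomially small regularization needs $\exp(\Omega(\epsilon^{-2}))$ samples for uniform accuracy.

## 5 Conclusion

On a bounded covariate domain, a well-specified Gaussian embedding and a bounded outcome density give the AUF probability only half a derivative. The dimension-free rate for a fixed surrogate therefore does not carry over to decisions. Polynomial rates remain possible, and combining smoothing levels attains the optimal exponent.

## References

- Abadie, A., and Imbens, G. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica*.
- Aronow, P. M., and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
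- Bonvini, M., and Kennedy, E. (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.
- Du, W.-B., Wang, T.-Z., Ye, H.-J., and Zhou, Z.-H. (2026). Non-parametric rehearsal learning via conditional mean embeddings. arXiv:2605.08999.
- Gel'fand, I., and Shilov, G. (1968). *Generalized Functions*, Vol. 2, Chapter IV.
- Giles, M., Nagapetyan, T., and Ritter, K. (2015). Multilevel Monte Carlo approximation of distribution functions and densities. *SIAM/ASA J. Uncertain. Quantif.*
- Grünewälder, S., Lever, G., Baldassarre, L., Pontil, M., and Gretton, A. (2012). Modelling transition dynamics in MDPs with RKHS embeddings. *ICML*.
- Hardy, G. H. (1916). Weierstrass's non-differentiable function. *Trans. AMS*.
- Hou, Y., and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.
- Kanagawa, M., and Fukumizu, K. (2014). Recovering distributions from Gaussian RKHS embeddings. *AISTATS*.
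- Kim, S.-J., and Wang, K. (2026). Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410.
- Klebanov, I., Schuster, I., and Sullivan, T. (2020). A rigorous theory of conditional mean embeddings. arXiv:1912.00671.
- Li, Z., Meunier, D., Mollenhauer, M., and Gretton, A. (2022). Optimal rates for regularized conditional mean embedding learning. *NeurIPS*.
- Lin, H., and Reimherr, M. (2025). Misspecified spectral algorithms with fixed-bandwidth Gaussian kernels are minimax optimal. arXiv:2501.10870.
- Lubinsky, D. (2007). A survey of weighted polynomial approximation with exponential weights. *Surv. Approx. Theory*.
- Qin, T., Wang, T.-Z., and Zhou, Z.-H. (2023). Rehearsal learning for avoiding undesired future. *NeurIPS*.
- Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.*
- Schuster, I., Mollenhauer, M., Klus, S., and Muandet, K. (2020). Kernel conditional density operators. *AISTATS*.
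- Singh, R., Xu, L., and Gretton, A. (2024). Kernel methods for causal functions: dose, heterogeneous and incremental response curves. *Biometrika*.
- Smale, S., and Zhou, D.-X. (2003). Estimating the approximation error in learning theory. *Anal. Appl.*
- Steinwart, I., Hush, D., and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*.
- Timan, A. (1963). *Theory of Approximation of Functions of a Real Variable*.
- Wu, Y., and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*.
- Zhou, Z.-H. (2022). Rehearsal: learning from prediction to decision. *Front. Comput. Sci.*

## A Related work

**Conditional mean embeddings.** The closest work is Du et al. (2026), whose two assumptions we combine. Li et al. (2022) give optimal rates for the embedding in RKHS norm, which does not directly control indicators. Kanagawa and Fukumizu (2014) recover quantities such as interval probabilities from estimated Gaussian embeddings. Schuster et al. (2020) recover conditional densities that lie in the RKHS. Klebanov et al. (2020) study well-specification modulo constants. To our knowledge, no earlier work characterizes the probability of a set under Definition 1 or determines its minimax rate.

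**Continuous treatments.** Singh et al. (2024) use nested KRR for causal response curves. Kim and Wang (2026) obtain optimal regret when the effect function lies in a given RKHS, and Bonvini and Kennedy (2022) work with Hölder classes. These papers assume the regularity of the objective. Here it must be derived, and the objective can lie outside the RKHS.

**Techniques.** Telescoping over levels of decreasing variance is the multilevel Monte Carlo idea. Giles et al. (2015) combine that method with smoothed indicators. Our adjustment step is a form of matching (Abadie and Imbens, 2006).

The proof of Theorem 4(b) uses cellwise mixtures (Robins et al., 2009) and moment matching (Wu and Yang, 2016). Aronow and Lopatto (2026) and Hou and Li (2026) prove lower bounds under rough designs for other targets.

The exponent $1-1/\alpha$ is familiar from Freud's theory of weighted approximation (Lubinsky, 2007). Logarithmic approximation of rough functions by Gaussian RKHS balls goes back to Smale and Zhou (2003). What Theorem 5(a) adds is that this occurs under a well-specified embedding.

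## B Discussion

The bounded covariate domain, the overlap condition, the bounded polytope and the interior decision box are our additions to the setting of Du et al. We make no claim for unbounded covariates or for actions at the edge of the data. Their further hypothesis $w_\eta\in\mathcal H_y$ restricts $\eta$ and places no condition on the model.

Our hard models in $\mathcal P_{\rm src}$ contain a widely spread background component, and those in $\mathcal P_{\rm G}$ use the intercept. We do not claim Gaussian tails and the source condition simultaneously. In both subclasses $U$ is independent of $X$, so the outer embedding is a known constant, which the intercept accommodates.

Theorem 4(b) leaves a factor $\epsilon^{o(1)}$ open, and its lower bound uses rough action densities. Theorem 5 concerns estimation error rather than regret. Its part (a) does not cover exponentially small regularization, which can help in misspecified regression (Lin and Reimherr, 2025).

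## C Proofs

We use the standard Fourier formulas
$$\|g\|_{\mathcal H_y}^2=c\int|\hat g(\xi)|^2e^{\sigma_y^2|\xi|^2/2}d\xi,\qquad \|\mu_\nu\|_{\mathcal H_y}^2=c'\int|\hat\nu(\xi)|^2e^{-\sigma_y^2|\xi|^2/2}d\xi.\tag{2}$$
For bounded $g$, define
$$\Gamma g(x,a,x')=\int Tg(x,u,a)\,P(du\mid x').$$
Then $J(a;x)=\Gamma\mathbb I_{\mathcal S}(x,a,x)$. Both $|Tg|$ and $|\Gamma g|$ are at most $M\|g\|_1$.

### C.1 Proof of Theorem 1(a)

**Lemma 1.** Consider a model in $\mathcal P$, let $g\in\mathcal H_y$, and let $F$ be $Tg$ or $\Gamma g$. Then for $n\ge1$,
$$E_n(F)\le C\|g\|_{\mathcal H_y}\exp(-\varepsilon_n^{-2}/4).$$
The same bound holds for any $F$ in a Gaussian RKHS on a cube, with its own norm in place of $\|g\|_{\mathcal H_y}$.

*Proof.* For a Gaussian kernel and a multi-index $\mathbf i$,
$$\|\partial_z^{\mathbf i}k(z,\cdot)\|^2=\prod_s(2i_s-1)!!\,\sigma_s^{-2i_s}\le C^{|\mathbf i|}\,\mathbf i!.$$
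Write $Tg=\theta+F_0$, where $\theta$ is a constant and $\|F_0\|_{\mathcal H_h}\le B\|g\|$. The reproducing property gives
$$|\partial^{\mathbf i}F|\le C^{|\mathbf i|}\sqrt{\mathbf i!}\,\|g\|\qquad(\mathbf i\ne0)\tag{3}$$
for $F=Tg$.

Since $k_h$ is a product kernel, the $\mathcal H_u$-valued map $(x,a)\mapsto F_0(x,\cdot,a)$ obeys the same derivative bounds in norm. Moreover,
$$\Gamma g(x,a,x')=\theta+\big\langle T'F_0(x,\cdot,a),\,1+k_x(x',\cdot)\big\rangle_{\mathcal H_x^+}.$$
So (3) also holds for $F=\Gamma g$.

In $k$ variables, $\mathbf i!\ge|\mathbf i|!/k^{|\mathbf i|}$. The Taylor remainder of degree $n$ at the origin is therefore at most $C^{n+1}\|g\|/\sqrt{(n+1)!}$, which implies the claim. The last statement follows from (3) in the same way. ∎

**Lemma 2.** We have $0\le v_m\le1$ and $\|v_m-\mathbb I_{\mathcal S}\|_1\le C\varepsilon_m$. For $n\ge m$, both $E_n(Tv_m)$ and $E_n(\Gamma v_m)$ are at most $Ce^{-n/8}$.

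*Proof.* A bounded polytope satisfies $\|\mathbb I_{\mathcal S}(\cdot-z)-\mathbb I_{\mathcal S}\|_1\le C|z|$, and $\kappa$ has a finite first moment. Hence
$$\|\mathbb I_{\mathcal S}*\kappa_\eta-\mathbb I_{\mathcal S}\|_1\le C/\eta.\tag{4}$$
The transform $\hat\kappa_\eta$ is supported in $[-\eta,\eta]^{d_y}$. By (2),
$$\|v_m\|_{\mathcal H_y}\le C\exp(d_y\sigma_y^2\eta_m^2/4)=C\exp(\varepsilon_m^{-2}/8).$$
Now apply Lemma 1. ∎

**Lemma 3.** If $\|f\|_*\le1$ and $m=2^\ell$, some polynomial of degree at most $m$ is within $\varepsilon_m$ of $f$ and is $Cm\varepsilon_m$-Lipschitz on $[-\frac34,\frac34]^k$.

*Proof.* Let $\Pi_j$ be a best approximant of degree $2^j$, and let $\Pi_{-1}=0$. Then $\|\Pi_j-\Pi_{j-1}\|_\infty\le C\varepsilon_{2^j}$. By Bernstein's polynomial inequality and (1), the Lipschitz constant of $\Pi_\ell$ is at most $C\sum_{j\le\ell}2^j\varepsilon_{2^j}\le Cm\varepsilon_m$. ∎

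*Proof of Theorem 1(a).* Lemma 2 gives
$$E_m(\psi)\le M\|v_m-\mathbb I_{\mathcal S}\|_1+E_m(Tv_m)\le C\varepsilon_m.$$
The same argument applies to $\Gamma\mathbb I_{\mathcal S}$. Setting $x'=x$ does not increase total degree, so $\|J\|_*\le C$. The modulus follows from Lemma 3 with $1/m\asymp|z-z'|_\infty$. ∎

### C.2 Proof of Theorem 1(b)

Let $KG(h)=\int_\Omega k_h(h,h')G(h')\,dh'$, and let $\|R\|_K=\inf\{\|G\|_{L^2(\Omega)}:R=KG\}$.

**Lemma 4.** There is a constant $C_1$ such that, for every continuous $f$ on $\Omega$ and every $m\ge1$, some function $R_mf$ satisfies
$$\|f-R_mf\|_\infty\le E_m(f)+8^{-m}\|f\|_\infty,\qquad \|R_mf\|_K\le\|f\|_\infty\exp(C_1\varepsilon_m^{-2}).$$

*Proof.* Expansion in Legendre polynomials shows that the coefficients of a polynomial $\Pi$ of degree $n$ on a cube have absolute sum at most $C^{n+1}\|\Pi\|_{L^2}$.

First consider one variable, with bandwidth $\sigma$, and a monomial $t^k$ with $k\le m$. Write $t^ke^{t^2/2\sigma^2}=\sum_ib_it^i$. The nonzero coefficients are $b_{k+2s}=(2\sigma^2)^{-s}/s!$.

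Let $n=4\Lambda m$ for a large integer $\Lambda$. Let $\Pi$ be the polynomial of degree at most $n$ with
$$\int_{-1}^1\Pi(t)\,t^i\,dt=i!\,\sigma^{2i}b_i\qquad(0\le i\le n).$$
The ratio $(k+2s)!/s!$ increases in $s$, and $\lfloor(n-k)/2\rfloor\ge n/4$. So these moments are at most $C^nn!/(n/4)!$. Expanding one factor of $\int\Pi^2$ in monomials and using the coefficient bound gives
$$\|\Pi\|_{L^2}\le C^nn!/(n/4)!.$$

Take $G(t)=e^{t^2/2\sigma^2}\Pi(t)$. Then
$$KG(t)=e^{-t^2/2\sigma^2}\sum_{i\ge0}\frac{t^i}{i!\,\sigma^{2i}}\int_{-1}^1\Pi(s)s^i\,ds.$$
The coefficients in this sum equal $b_i$ for $i\le n$. Hence, for $|t|\le1$,
$$|KG(t)-t^k|\le\sum_{i>n}\Big(b_i+\frac{\sqrt2\,\|\Pi\|_{L^2}}{i!\,\sigma^{2i}}\Big)\le\frac{C^n}{(n/4)!}.$$
Here $C$ does not depend on $\Lambda$, so the error is at most $e^{-\Lambda m}$ when $\Lambda$ is large. Also $\|G\|_{L^2}\le\exp(C_\Lambda\varepsilon_m^{-2})$.

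Taking products over coordinates approximates each monomial on $\Omega$ of degree at most $m$ within $D2^De^{-\Lambda m}$. A best approximant of $f$ has coefficient sum at most $C^m\|f\|_\infty$. Sum over its monomials and fix $\Lambda$ large enough. ∎

**Lemma 5.** There are signed densities $\nu_m$, $m\ge1$, such that
$$\int\nu_m=0,\qquad \int_{\mathcal S}\nu_m=\varepsilon_m,\qquad \int|\nu_m|\le C\varepsilon_m,\qquad |\nu_m|\le C\gamma,\qquad \sum_{j\ge0}|\nu_{2^j}|\le C\gamma,$$
and $\|\mu_{\nu_m}\|\le C\exp(-(C_1+1)\varepsilon_m^{-2})$.

*Proof.* Let $\chi$ be a smooth probability density supported in $[1,2]$, and set $\varphi(t)=\int\chi(\xi)\sin(\xi t)\,d\xi$. This is an odd Schwartz function with $\int_0^\infty\varphi=\int\chi(\xi)\xi^{-1}d\xi>0$.

Let $s(t)$ be the integral of $\gamma$ over the section $\mathcal S\cap\{y_1=t\}$. It is bounded, and $s(0+)>0$ because $\{y_1=0\}$ contains a facet. By dominated convergence,
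$$\eta\int_{\mathcal S}\gamma(y)\varphi(\eta y_1)\,dy=\int_0^\infty\varphi(t)\,s(t/\eta)\,dt$$
tends to a positive limit as $\eta\to\infty$.

For a large constant $L$, put $\eta=L/\varepsilon_m$ and $\nu_m(y)=c_m\gamma(y)\varphi(\eta y_1)$. Choose $c_m$ so that $\int_{\mathcal S}\nu_m=\varepsilon_m$. Then $0<c_m\le CL$, and the first four properties follow. The fifth holds because $|\varphi(t)|\le C\min(|t|,1/|t|)$ and the frequencies $L/\varepsilon_{2^j}$ grow geometrically.

The transform $\hat\nu_m$ is an average of differences of Gaussians whose centers have norm at least $\eta$. So $|\hat\nu_m(\xi)|\le CLe^{-\eta^2/8}$ for $|\xi|\le\eta/2$, and $|\hat\nu_m|\le CL$ everywhere. By (2), $\|\mu_{\nu_m}\|\le CL\exp(-cL^2\varepsilon_m^{-2})$, with $c$ independent of $L$. Fix $L$ large enough. ∎

Say that a series $\sum_jF_j(h)q_j(y)$, convergent in $L^1(dy)$ for each $h$, has *cost* $\sum_j\|F_j\|_K\|\mu_{q_j}\|$. If its cost is $b$, its embedding equals $KG$ for some $G$ with $\|G\|_{L^2(\Omega;\mathcal H_y)}\le b$. It then satisfies the source condition with constant $b/\sqrt\rho$ for every design density that is at least $\rho$. Its operator from $\mathcal H_y$ to $\mathcal H_h$ has norm at most $2^{D/2}b$.

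**Lemma 6.** There is a conditional density $p_0$ of finite cost with $\gamma/2\le p_0\le3/4$ and $\int_{\mathcal S}p_0(y\mid h)\,dy=s_0$ for all $h$.

*Proof.* Apply Lemma 4 to constant functions, and set $F_j=R_j(1-2^{-j})$ and $\pi_j=F_j-F_{j-1}$. For $j_0\ge3$,
$$\tfrac34\le F_{j_0}\le1,\qquad 0\le\pi_j\le2^{1-j}\quad(j>j_0),\qquad F_{j_0}+\sum_{j>j_0}\pi_j=1.$$

Let $q_j\le1$ be the uniform density on a cube disjoint from $\mathcal S$. Since $\|\mu_{q_j}\|^2\le C\|q_j\|_\infty$, a large enough cube gives $\|\mu_{q_j}\|\le\exp(-(C_1+1)\varepsilon_j^{-2})$. Define
$$p_0(y\mid h)=F_{j_0}(h)\gamma(y)+\sum_{j>j_0}\pi_j(h)\Big(q_j(y)+\frac{s_0}{\varepsilon_j}\nu_j(y)\Big).$$

Each bracket has total mass $1$ and gives mass $s_0$ to $\mathcal S$, as does $\gamma$. For large $j_0$, we have $\sum_{j>j_0}\pi_j|\nu_j|/\varepsilon_j\le\gamma/4$. Thus $\gamma/2\le p_0\le\frac54\gamma+\frac14\le\frac34$. The $j$th term has cost at most $C\varepsilon_j^{-1}\exp(-\varepsilon_j^{-2})$, which is summable. ∎

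From now on, $p_0$ denotes this density when we work in $\mathcal P_{\rm src}$, and $p_0=\gamma$ when we work in $\mathcal P_{\rm G}$.

Call $\Delta=\sum_jF_j(h)\nu_{m_j}(y)$ *admissible* if $|\Delta|\le\gamma/4$ and its cost is at most $1$. Combine $p_0+\Delta$ with any design density in $[2^{-D-1},3\cdot2^{-D-1}]$ that has a uniform $(X,U)$-marginal. For $B$ large enough, the resulting model lies in the relevant subclass.

By Lemmas 4 and 5, there is $c_0>0$ such that
$$c_0(R_mf)\,\nu_m\ \text{ is admissible for all }m\text{ and all continuous }f\text{ with }\|f\|_\infty\le1.\tag{5}$$
We also take $c_0$ small enough that $c_0|\nu_m|\le\gamma/4$.

*Proof of Theorem 1(b).* Let $\|f\|_*\le1$, $f_j=R_{2^j}f$ and $f_{-1}=0$. Lemma 4 gives $\|f-f_j\|_\infty\le C\varepsilon_{2^j}$. Set
$$\Delta(y\mid h)=c\sum_{j\ge0}\frac{f_j(h)-f_{j-1}(h)}{\varepsilon_{2^j}}\,\nu_{2^j}(y).$$
The fractions are uniformly bounded, so $|\Delta|\le cC\gamma$ by Lemma 5. The cost is at most $cC\sum_j\varepsilon_{2^j}^{-1}\exp(-\varepsilon_{2^j}^{-2})\le cC$. Hence $\Delta$ is admissible for small $c$. Finally, the sum telescopes to give $\int_{\mathcal S}\Delta(y\mid h)\,dy=cf(h)$. ∎

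### C.3 Proof of Theorem 2

For $\alpha\le2$, the upper bound is Theorem 1(a). Sharpness follows from Theorem 1(b) in $\mathcal P_{\rm G}$, applied to small multiples of $|a_1|^{\beta'}$ with $\frac12<\beta'<1$. Now let $\alpha>2$, and allow constants to depend on $\alpha$.

**Upper bound.** Let $v=\mathbb I_{\mathcal S}*\kappa_\eta$. Since $\hat v$ is bounded and supported in $[-\eta,\eta]^{d_y}$, the function $V(z)=v(z)\exp(\sum_iz_i^2/2\sigma_y^2)$ is entire. On the complex ball of radius $r$, it is bounded by
$$A_r=C(1+\eta)^{d_y}\exp(C\eta r+Cr^2)\ge1.$$
Let $V_n$ be its Taylor polynomial of degree less than $n$, and set $g(y)=V_n(y)e^{-|y|^2/2\sigma_y^2}$.

By Cauchy's estimate, the homogeneous term of degree $k$ is at most $A_r(|y|/r)^k$. For $|y|\le r/2$, sum the terms with $k\ge n$. For $|y|>r/2$, sum the terms with $k<n$ and use $|v|\le1$. In both cases,
$$|v(y)-g(y)|\le3A_r(2|y|/r)^n.$$

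We have $\int|y|^ne^{-|y|^\alpha/2}dy\le(Cn^{1/\alpha})^n$. Take $r=\Lambda n^{1/\alpha}$ with $\Lambda$ large, so that $\int(2|y|/r)^ne^{-|y|^\alpha/2}dy\le e^{-2n}$. Then take $\eta=cn^\beta$ with $c$ small. Since $r^2=o(n)$, we get $A_r\le Ce^n$, and therefore $|\Gamma v-\Gamma g|\le Ce^{-n}$.

The function $y^{\mathbf i}e^{-|y|^2/2\sigma_y^2}$ has $\mathcal H_y$-norm $\sigma_y^{|\mathbf i|}\sqrt{\mathbf i!}$ (Steinwart et al., 2006). Cauchy's estimate on the unit polydisc bounds the coefficients of $V$ by $e^{Cn}$. So $\|g\|_{\mathcal H_y}\le\exp(C\varepsilon_n^{-2})$, and Lemma 1 gives $E_{C'n}(\Gamma g)\le Ce^{-n}$ for a large integer $C'$.

Together with (4), this gives $E_m(J)\le Cm^{-\beta}$. Since $\beta<1$, the dyadic argument of Lemma 3 shows that $J$ is $\beta$-Hölder on $\Omega_0$.

**Sharpness.** Since $1/\alpha+\beta=1$, there is a nonzero function $\phi$ on $\mathbb R$ with $|\phi(t)|\le Ce^{-c|t|^\alpha}$ and $|\hat\phi(\xi)|\le Ce^{-c|\xi|^{1/\beta}}$ (Gel'fand and Shilov, 1968). Bounds of this form are preserved by translation, dilation, conjugation and products. Translate so that $\phi(0)\ne0$, and define the probability density
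$$\tilde\gamma(y)\propto\prod_i|\phi(\Lambda y_i)\phi(-\Lambda y_i)|^2.$$
It is even in each coordinate and positive at the origin. For large $\Lambda$, it is at most $Ce^{-|y|^\alpha/2}$.

Repeat Lemma 5 with $\tilde\gamma$ in place of $\gamma$, frequency $\eta=L\varepsilon_m^{-2\beta}$, and normalization $\int_{\mathcal S}\nu_m=\varepsilon_m^{2\beta}$. Since $1/\beta<2$, formula (2) now gives
$$\|\mu_{\nu_m}\|\le CL\exp(-c\eta^{1/\beta})=CL\exp(-cL^{1/\beta}\varepsilon_m^{-2}).$$
This is the same embedding bound as before once $L$ is large.

The proof of Theorem 1(b), with $p_0=\tilde\gamma$ and denominators $\varepsilon_{2^j}^{2\beta}$, therefore realizes a constant plus a small multiple of any $f$ with $E_m(f)=O(\varepsilon_m^{2\beta})$. This includes $|a_1|^{\beta'}$ for every $\beta<\beta'<1$. ∎

### C.4 Proof of Theorem 3

Write $e_j=\varepsilon_{2^j}$.

**Lemma 7.** We have $|g_j|\le1$ and $T(g_j^2)\le Ce_j$. If $F$ is $Tg_j$ or $\Gamma g_j$, then
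$$|F|\le Ce_j,\qquad |\partial_iF(z)|\le C2^je_j(1-z_i^2)^{-1/2},$$
and the second derivatives of $F$ are at most $C4^je_j$ where $|z|_\infty\le\frac34$.

*Proof.* Lemma 2 gives $|g_j|\le1$ and $\|g_j\|_1\le Ce_j$. This bounds $T(g_j^2)$ and $|F|$.

Let $\Pi_i$ be a best approximant of $F$ of degree $2^i$, and write $F=\Pi_j+\sum_{i\ge j}(\Pi_{i+1}-\Pi_i)$. Here $\|\Pi_j\|_\infty\le Ce_j$, and $\|\Pi_{i+1}-\Pi_i\|_\infty\le C\exp(-2^i/8)$ by Lemma 2. Apply Bernstein's polynomial inequality term by term, using $\sum_i4^i\exp(-2^i/8)\le C$ and $2^je_j\ge c$. ∎

*Proof of Theorem 3.* By overlap and the Chernoff bound, with probability at least $1-m^{-2}/3$, every cell contains between $cN\delta^D$ and $CN\delta^D$ samples. On this event, $\hat p(Q_u\mid Q_x)\le C\delta^{d_u}$, and each $Q_x$ contains $n(Q_x)\ge cN\delta^{d_x}$ samples.

Since $r_j\delta\le m^{-1/3}$, all windows lie in $[-\frac34,\frac34]^d$ for large $m$. Put
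$$\tau_j=\frac{\log m}{N(r_j\delta)^d}\le\varepsilon_m r_j^{-d}.$$
We compare the level-$j$ window average with $\Gamma g_j(x,a,x)$ in four steps.

**Outcome noise.** Given $H_1,\dots,H_N$, the window average is a convex combination of the independent variables $g_j(Y_i)$. Its weights are at most $C/(N(r_j\delta)^d)$. Apply Bernstein's concentration inequality, with a union bound over all windows and levels. With probability at least $1-m^{-2}/3$, replacing $g_j(Y_i)$ by $Tg_j(H_i)$ changes each average by at most $C(\sqrt{e_j\tau_j}+\tau_j)$.

**Matching bias.** Let $\bar x,\bar a$ be the centers of $Q_x,Q_a$. Replace the resulting version of $Z_j(Q_x,Q_a)$ by
$$\frac1{n(Q_x)}\sum_{i:X_i\in Q_x}Tg_j(\bar x,U_i,\bar a).\tag{6}$$
The change is at most the $\hat p$-average of the oscillation of $Tg_j$ over $Q_x\times Q_u\times Q_a$. Write $Q_u=\prod_sI_s$. By Lemma 7, this oscillation is at most
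$$C2^je_j\Big(\delta+\sum_s\int_{I_s}\frac{dt}{\sqrt{1-t^2}}\Big).$$
In each coordinate, the integrals sum to $\pi$ over the $2m$ intervals. Since $\hat p\le C\delta^{d_u}$, the change is at most $C2^je_j\delta$.

**Confounder noise.** Now condition only on $X_1,\dots,X_N$, and suppose that $n(Q_x)\ge cN\delta^{d_x}$ for all $Q_x$. The window average of (6) is a convex combination of independent functions of the $U_i$, each bounded by $Ce_j$. Its weights are at most $C/(N(r_j\delta)^{d_x})\le C/(N(r_j\delta)^d)$.

By Hoeffding's inequality, with probability at least $1-m^{-2}/3$, all these averages are within $Ce_j\sqrt{\tau_j}$ of their means. The means are the corresponding averages of $\Gamma g_j(\bar x,\bar a,X_i)$. Replacing $X_i$ by $\bar x$ costs at most $C2^je_j\delta$.

**Window bias.** It remains to average $\Gamma g_j(\bar x,\bar a,\bar x)$ over a symmetric window. Linear terms cancel, so the result is within $C4^je_j(r_j\delta)^2$ of the value at the center. Moving from the center to the query point costs at most $C2^je_j\delta$.

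**Total bound.** Let $k=\ell-j$. By (1), $e_j\le2^{k/2}\sqrt{1+k}\,\varepsilon_m$. The error at level $j$ is therefore at most
$$C\varepsilon_m\sqrt{1+k}\,\big(2^{k/4-dk/3}+2^{-2dk/3}+2^{-k/2}+2^{-k/6}\big).$$
Since $d\ge1$, these errors sum to at most $C\varepsilon_m$. Finally, $\sum_j\Gamma g_j(x,a,x)=\Gamma v_m(x,a,x)$, which is within $C\varepsilon_m$ of $J(a;x)$. ∎

### C.5 Proof of Theorem 4

The condition $\varepsilon_m\asymp\epsilon$ means that $m\asymp\epsilon^{-2}/\log(1/\epsilon)$. Regret is at most twice the uniform estimation error, so Theorem 3 gives both upper bounds. For the lower bounds, fix the context $x=0$ and a large integer $n$.

**Lower bound for $d_u=0$.** For each integer $i$ with $|2\pi i/n|\le\frac12$, let $z_i\in\Omega_0$ have first action coordinate $2\pi i/n$ and all other coordinates zero. There are at least $cn$ such points. With $\operatorname{sinc}t=\sin t/t$, set
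$$f_i(h)=\prod_{s=1}^d\operatorname{sinc}\big(n(h_s-z_{i,s})\big).$$
Then $f_i(z_i)=1$, $|f_i|\le1$ and $\int f_i^2\le(\pi/n)^d$. Also $|f_i|\le1/\pi$ whenever $|a_1-2\pi i/n|\ge\pi/n$.

All derivatives of $\operatorname{sinc}$ are bounded by $1$. So each factor is within $(2n)^{16n}/(16n)!\le e^{-n}$ of a polynomial of degree less than $16n$. With $m=16dn$, Lemma 4 gives $\|R_mf_i-f_i\|_\infty\le Ce^{-n}$.

Let $P_i$ have uniform design and conditional density $p_0+c_0(R_mf_i)\nu_m$. Let $P_\circ$ have uniform design and conditional density $p_0$. These models lie in the class by (5).

Under $P_i$, we have $J=s_0+c_0\varepsilon_mR_mf_i$. Any action with regret at most $c_0\varepsilon_m/2$ therefore satisfies $|a_1-2\pi i/n|<\pi/n$, and so identifies $i$. On the other hand, Lemma 5 gives
$$\mathrm{KL}(P_i\|P_\circ)\le\chi^2(P_i\|P_\circ)\le C\,\mathbb E\big[(R_mf_i)(H)^2\big]\int\frac{\nu_m^2}{\gamma}\le Cn^{-d}\varepsilon_m.$$
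By Fano's inequality, identifying $i$ with probability $3/4$ requires $N\ge cn^d\log n/\varepsilon_m$. Taking the largest $n$ with $c_0\varepsilon_m/2\ge\epsilon$ proves part (a).

**Lower bound for $d_u\ge1$.** Fix an integer $k\ge1$ and let $m=\lceil n^{1+1/k}\rceil$. Let $\phi$ be a smooth function supported in $(-\frac12,\frac12)$, with $0\le\phi\le1=\phi(0)$.

Split the domain of $U$ into $(2n)^{d_u}$ cubes of side $1/n$, with centers $u_v$. Let $Q_v^+\subset\Omega$ be the cube of side $1/n$ centered at $z_v=(0,u_v,0)$. Let $Q_v^-$ be its translate by $1/n$ along the first action coordinate. Put $\phi_v(h)=\prod_i\phi(n(h_i-z_{v,i}))$.

*Models.* Take parameters $t_v\in[0,\frac12]$ and $s_v\in\{\pm1\}$. Let the design density be $2^{-D}(1\pm t_v)$ on $Q_v^\pm$ and $2^{-D}$ elsewhere. Its $(X,U)$-marginal is uniform. Set
$$f=\sum_v\frac{s_v}{1+t_v}\,\phi_v.$$
By (5), the conditional density $p_0+c_0(R_mf)\nu_m$ gives a model in the class.

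We compare this model with the *ideal* model whose conditional density is $p_0+c_0f\nu_m$. Jackson's theorem gives $E_m(f)\le C_rn^{-r/k}$ for every $r$. So $\|R_mf-f\|_\infty\le n^{-D-1}$ for large $n$, uniformly in the parameters. For $N\le n^D$, the two sample laws differ by $o(1)$ in total variation, and the two AUF probabilities differ by $o(\varepsilon_m)$. It therefore suffices to treat the ideal models.

*Priors.* Draw independent $I_v\sim\mathrm{Binomial}(k+1,\frac12)$ and set $t_v=I_v/(2k+2)$. Under prior $+$, set $s_v=(-1)^{I_v}$. Under prior $-$, set $s_v=-(-1)^{I_v}$.

A finite difference of order $k+1$ annihilates polynomials of degree at most $k$. Hence $\mathbb E[(-1)^{I_v}\Pi(t_v)]=0$ for every such polynomial $\Pi$. However,
$$\zeta:=\mathbb E\frac{(-1)^{I_v}}{1+t_v}=\int_0^\infty e^{-r}\Big(\frac{1-e^{-r/(2k+2)}}2\Big)^{k+1}dr>0.$$

*Indistinguishability.* The joint density of one observation is
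$$2^{-D}\big[(1+t_v)p_0+c_0s_v\phi_v\nu_m\big]\ \text{ on }Q_v^+,\qquad 2^{-D}(1-t_v)p_0\ \text{ on }Q_v^-.$$
Outside these cubes it does not depend on the parameters. Both expressions are affine in $(t_v,s_v)$. A product of at most $k$ of them has the form $\Pi_0(t_v)+s_v\Pi_1(t_v)$, with both degrees at most $k$. Its expectation is the same under the two priors.

The two mixture densities therefore agree unless some $Q_v^+\cup Q_v^-$ contains more than $k$ observations. That event has probability at most $(2n)^{d_u}(Nn^{-D})^{k+1}$, which is $o(1)$ when $N\le n^{D-d_u/k}$.

*Separation.* Let $\phi_A(a)=\prod_i\phi(na_i)$, and let $V$ be the average of $s_v/(1+t_v)$ over $v$. In the ideal model,
$$J(a;0)=s_0+c_0\varepsilon_m\Big(\int\phi\Big)^{d_u}V\phi_A(a).$$
Under prior $\pm$, we have $\pm V\ge\zeta/2$ with probability $1-o(1)$. On these events, for a small $c_k>0$, regret at most $c_k\varepsilon_m$ forces $\phi_A(\hat a)>\frac12$ under prior $+$ and $\phi_A(\hat a)<\frac12$ under prior $-$.

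A successful rule would thus distinguish the mixtures with both error probabilities at most $\frac14+o(1)$. This contradicts their total variation distance being $o(1)$. Hence $N(c_k\varepsilon_m/2)>n^{D-d_u/k}$ for large $n$. Since $n\asymp m^{k/(k+1)}$, taking $k$ large in terms of $\tau$ proves part (b). ∎

### C.6 Proof of Theorem 5

**Part (a).** On $(0,1]$, the function $\omega$ increases and $\omega(t)/t$ does not increase. So $\omega$ is subadditive, and Jackson's theorem shows that $f(t)=\omega(|t|)$ has $\|f\|_*\le C$. Theorem 1(b) provides a model with $J=s_0+cf(a_1)$.

Comparing the KRR objective at $\hat\psi$ and at zero gives $\|\hat\psi\|_{\mathcal H_h}\le\lambda_h^{-1/2}$. The outer weights have $\ell^1$-norm at most $\sqrt N\,\|\mathbf k_x(x)\|_2/(N\lambda_x)\le1/\lambda_x$. Hence $\|\hat J_\eta(\cdot;x)\|_{\mathcal H_a}\le N^{2b}$.

By Lemma 1, there is a power of two $m$ with $\varepsilon_m^{-2}\asymp_b\log N$ such that $(\hat J_\eta-s_0)/c$ is within $1/N$ of a polynomial $\Pi$ of degree at most $m$ on the first action axis.

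Suppose $|\Pi-f|\le\theta\varepsilon_m$ on $[-\frac12,\frac12]$, where $\theta\le1$. Let $\Pi_f$ be the approximant of $f$ from Lemma 3. Then $|\Pi-\Pi_f|\le C\varepsilon_m$ on this interval. By Bernstein's polynomial inequality, $\Pi$ is $Cm\varepsilon_m$-Lipschitz on $[-\frac14,\frac14]$. For any integer $k\ge4$, inequality (1) now gives
$$\varepsilon_k\varepsilon_m\le f\big(\tfrac1{km}\big)-f(0)\le2\theta\varepsilon_m+C\varepsilon_m/k.$$
Since $k\varepsilon_k\to\infty$, a large constant $k$ yields $\theta\ge c$. The uniform error is therefore at least $c\varepsilon_m-C/N\ge c_b/\sqrt{\log N}$.

**Part (b).** Use the models $P_\circ$ and $P_0$ from the proof of Theorem 4(a), where $z_0=0$. They have the same design, and their values of $J(0;0)$ differ by $c_0\varepsilon_m(1-o(1))$.

Suppose that the root mean square error is at most $c_0\varepsilon_m/4$ under both. Then the two expectations of the estimator differ by at least $c_0\varepsilon_m/4$. By Lemma 5 and the Cauchy–Schwarz inequality,
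$$\frac{c_0\varepsilon_m}4\le c_0\Big|\int w_\eta\nu_m\Big|\cdot\Big|\mathbb E\sum_iW_i(R_mf_0)(H_i)\Big|\le C\varepsilon_m\Big(Nn^{-d}\,\mathbb E\sum_iW_i^2\Big)^{1/2}.$$
Thus $\mathbb E\sum_iW_i^2\ge cn^d/N$.

For every $\eta\ge1$, we have $w_\eta\ge2^{-l}$ on $\mathcal S$ and $w_\eta\le2^{-l-1}$ on a fixed distant ball. Since $p_0\ge\gamma/2$, it follows that $\operatorname{Var}(w_\eta(Y)\mid H)\ge c$ under $P_\circ$. The mean square error is therefore at least $cn^d/N$, which forces $N\ge cn^d/\varepsilon_m^2$. Taking the largest $n$ with $c_0\varepsilon_m/4\ge\epsilon$ completes the proof. ∎
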